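\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ox}{\bar x}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}

\begin{document}

\title{Constraint sets in Banach spaces on which the classical\\
second-order optimality conditions have no gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a stationary point of a smooth function on a polyhedron in $\R^n$, nonnegativity of the Hessian on the critical cone is necessary for a local minimum, and coercivity on that cone is sufficient. For quadratic functions the necessary condition is also sufficient, by the Majthay--Contesse theorem. We ask which convex sets in Banach spaces share these properties. Answering a question of An and Yen, we show that the Majthay--Contesse theorem holds on every generalized polyhedral convex set. Conversely, a closed convex cone with closed linear span on which it holds is generalized polyhedral. Next, in a separable space, the necessary condition and the sufficient condition cannot both be valid on an infinite-dimensional pointed closed convex cone with closed span. If the space is also reflexive, the same is true of every infinite-dimensional bounded closed convex set with closed affine hull. Finally, we characterize the convex bodies in a reflexive space for which both conditions are valid on every section by a closed affine subspace meeting the interior: all normal cones must be finite-dimensional and, for each tangent direction $v$, the second-order tangent set in direction $v$ or $-v$ must contain the origin.
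\end{abstract}

\section{Introduction}

Second-order optimality conditions take their simplest form when a smooth function is minimized over a polyhedron in $\R^n$. At a local minimum the Hessian is nonnegative on the critical cone, and a stationary point at which the Hessian is coercive on that cone is a local minimum. The two conditions involve the same quadratic form and the same cone, so one says that there is no gap between them. For a quadratic objective more is true. By the theorem of Majthay~\cite{Majthay} and Contesse~\cite{Contesse}, the necessary condition characterizes the local minima. The sufficiency part of that theorem only needs the tangent cone to be polyhedral; see the discussion in \cite[Sect.~2.5]{CCHP}.

\medskip
In infinite dimensions the two conditions behave differently. The necessary one remains valid on polyhedric sets, which include the sets defined by pointwise bounds in Lebesgue spaces \cite[Chap.~3]{BS}. The sufficient one can fail, as was shown by Maurer and Zowe~\cite{MZ} and, for pointwise bounds, by Dunn (see~\cite{CT}). The existing theories therefore enlarge the critical cone~\cite{CT,MZ}, require the Hessian to be a Legendre form~\cite{BS}, or combine a curvature functional with a nondegeneracy condition~\cite{CW}; see also~\cite{Wachsmuth}. These works give hypotheses under which a modified theory succeeds, together with counterexamples on particular sets. They leave open whether a better chosen set with infinitely many active constraints could support the unmodified theory.

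\medskip
Our starting point is the paper of An and Yen~\cite{AnYen}. They proved that, on a generalized polyhedral convex set in a Banach space, the usual necessary condition involving the second-order tangent set splits into a condition on the gradient and a condition on the Hessian alone. Their Question~1 asks when such a splitting is possible. Their Question~2 asks whether, for quadratic programs on generalized polyhedral convex sets, the split conditions are sufficient.

\medskip
The aim of this paper is to find out how far the classical conditions extend beyond generalized polyhedral convex sets. We obtain three results.
\begin{itemize}
\item[1.] The answer to Question~2 is affirmative in every Banach space (Theorem~\ref{thm:MC}). Moreover, among the closed convex cones with closed linear span, the generalized polyhedral ones are the \emph{only} cones on which the Majthay--Contesse theorem holds (Theorem~\ref{thm:converse}).
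\item[2.] In a separable reflexive space, the necessary condition or the sufficient condition fails on \emph{every} infinite-dimensional bounded closed convex set with closed affine hull (Theorem~\ref{thm:main}, which also covers a class of unbounded sets). In any separable Banach space, one of them fails on every infinite-dimensional pointed closed convex cone with closed span (Corollary~\ref{cor:cones}). The failure always occurs for a quadratic function of finitely many linear functionals.
\item[3.] Let $C$ be a convex body in a reflexive space. Both conditions are valid on all sections of $C$ by closed affine subspaces meeting its interior if and only if the normal cones of $C$ are finite-dimensional and its second-order tangent sets satisfy a flatness condition (Theorem~\ref{thm:char}). In every Banach space, the flatness condition alone answers Question~1 for the family of these sections (Theorem~\ref{thm:Q1}).
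\end{itemize}
Thus, in the setting of the third result, the classical theory requires that only finitely many linearly independent constraints be active at each point.

\medskip
Theorem~\ref{thm:MC} is elementary and close to known results on quadratic programs; compare \cite{BS,Borwein,Contesse}. The main contribution lies in the converse statements, for which we know of no precedent. Their proofs turn the validity of the optimality conditions into a geometric property of the constraint set, and then show that infinite dimensions exclude this property. For the last step we use a theorem of Lindenstrauss~\cite{Lindenstrauss} and adapt the category argument by which Lindenstrauss and Phelps~\cite{LP} showed that a bounded convex body in an infinite-dimensional reflexive space has uncountably many extreme points.

\medskip
Section~2 collects definitions and auxiliary results. Section~3 treats the Majthay--Contesse theorem and its converse. Section~4 studies the sets on which the conditions have no gap. Examples in the last two sections explain the role of the hypotheses.

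\section{Preliminaries}

Throughout, $X$ is a real Banach space with dual $X^*$ and closed unit ball $B_X$, and $C\subset X$ is a nonempty closed convex set. The value of $q\in X^*$ at $x$ is written $q(x)$, and $|\cdot|$ is the Euclidean norm of $\R^m$. A \emph{convex body} is a closed convex set with nonempty interior; it may be unbounded. The dimension of a set is that of its affine hull.

\subsection{Tangent sets and critical cones}

For $\ox\in C$, the cone of \emph{feasible directions} is
\[
R_C(\ox)=\{v\in X\mid \ox+tv\in C\ \text{for some } t>0\},
\]
and its closure is the \emph{tangent cone} $T_C(\ox)$. The \emph{second-order tangent set} $T^2_C(\ox,v)$ consists of the vectors $w$ such that $\ox+t_kv+\frac12t_k^2w+o(t_k^2)\in C$ for some sequence $t_k\downarrow0$. It is empty if $v\notin T_C(\ox)$.

For a closed convex cone $T$ we put
\[
T^+=\{q\in X^*\mid q\ge0\ \text{on } T\},\qquad L=T\cap(-T),\qquad K(q)=T\cap\ker q\quad(q\in T^+).
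\]
The cone $T$ is \emph{pointed} if its \emph{lineality space} $L$ is $\{0\}$. When a point $\ox\in C$ is under discussion, these symbols refer to $T=T_C(\ox)$. Then $K(q)$ is the \emph{critical cone} and $N_C(\ox)=-T^+$ is the \emph{normal cone}. By the separation theorem, $L$ is the common kernel of the elements of $T^+$. Hence $L\subset K(q)$, and $N_C(\ox)$ is finite-dimensional if and only if $L$ has finite codimension.

A \emph{regular section} of a convex body $C$ is a set $C\cap V$, where $V$ is a closed affine subspace containing a point $x_0\in\intr C$. It describes the addition of linear equality constraints, possibly infinitely many, under Slater's condition. For $\ox\in C\cap V$ one has
\begin{equation}\label{eq:section}
T_{C\cap V}(\ox)=T_C(\ox)\cap(V-\ox).
\end{equation}
Indeed, if $v$ belongs to the right-hand side and $s>0$, then $v+s(x_0-\ox)$ lies in $\intr T_C(\ox)=\intr R_C(\ox)$, so it is a feasible direction of $C\cap V$. The other inclusion is obvious.

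\subsection{Generalized polyhedral convex sets}

A set is \emph{generalized polyhedral convex} if it is the intersection of a closed affine subspace with finitely many closed half-spaces~\cite{BS,LYY}. For such a set, $T_C(\ox)=R_C(\ox)$, and this cone has the form $\{v\in V\mid a_i(v)\le0,\ i=1,\dots,p\}$ with a closed linear subspace $V$ and $a_i\in X^*$; see \cite[Sect.~2]{AnYen}. In particular, every generalized polyhedral convex cone $T$ has this form. Its lineality space has a finite-dimensional complement $F$ in $V$, and the Minkowski--Weyl theorem applied to $T\cap F$ gives vectors $u_1,\dots,u_k\in T$ with
\begin{equation}\label{eq:generators}
T=L+\R_+u_1+\dots+\R_+u_k.
\end{equation}

\subsection{Second-order conditions}

Consider the problem
\begin{equation*}
\min\{f(x)\mid x\in C\},\tag{P}
\end{equation*}
where $f:X\to\R$ is $C^2$-smooth. Given $\ox\in C$, put $q=\nabla f(\ox)$. We use the following conditions, of which the first three are those of~\cite{AnYen}:
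\begin{description}
\item[\rm(c0)] $q\in T^+$;
\item[\rm(c1)] $q(w)\ge0$ for all $v\in K(q)$ and $w\in T^2_C(\ox,v)$;
\item[\rm(c2)] $\nabla^2f(\ox)(v,v)\ge0$ for all $v\in K(q)$;
\item[\rm(c3)] there is $\mu>0$ such that $\nabla^2f(\ox)(v,v)\ge\mu\|v\|^2$ for all $v\in K(q)$.
\end{description}
Condition (c0) holds at every local minimum. Since $C$ is convex, (c0) says that $q(x-\ox)\ge0$ on $C$, and this implies (c1). So, for convex sets, the two questions of~\cite{AnYen} concern (c2).

A \emph{quadratic function} has the form $f(x)=\frac12M(x,x)+p(x)+\alpha$, where $M$ is a bounded symmetric bilinear form, $p\in X^*$, and $\alpha\in\R$. It is of \emph{finite rank} if $M(x,x)$ is a finite linear combination of squares of elements of $X^*$.

\begin{definition}\label{def:properties}
(i) The set $C$ has the \emph{Majthay--Contesse property} if, for every quadratic function, the local minima of (P) are exactly the points of $C$ satisfying (c0) and (c2).

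(ii) The set $C$ has the \emph{no-gap property} for a class of functions if, for every $f$ in the class, each local minimum of (P) satisfies (c2), and each point of $C$ satisfying (c0) and (c3) is a local minimum of (P).

(iii) The \emph{weak no-gap property} is the no-gap property for quadratic functions of finite rank.
\end{definition}

Both the Majthay--Contesse property and the no-gap property for $C^2$-smooth functions imply the weak no-gap property. The latter is invariant under translations. By the Hahn--Banach theorem, it does not change when $X$ is replaced by a closed subspace containing $C$.

\subsection{Auxiliary results}

Besides Baire's theorem, the uniform boundedness principle and Ekeland's variational principle~\cite{Ekeland}, we need three published results.
\begin{description}
\item[\rm(F1)] (Klee~\cite{Klee}, Lindenstrauss~\cite{Lindenstrauss}) If the unit ball of a normed space meets every two-dimensional linear subspace in a polygon, then it meets every finite-dimensional linear subspace in a polytope. The unit ball of an infinite-dimensional dual Banach space never has this property.
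\item[\rm(F2)] (James~\cite{James}) A bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its infimum on it.
\item[\rm(F3)] (Murray~\cite{Murray}, Mackey~\cite{Mackey}) For every closed subspace $Y$ of a separable Banach space there is a closed subspace $Z$ such that $Y\cap Z=\{0\}$ and $Y+Z$ is dense.
\end{description}

The first lemma is the standard source of condition (c2).

\begin{lemma}\label{lem:taylor}
Let $\ox$ be a local minimum of {\rm(P)} and let $v\in K(\nabla f(\ox))$. If $C$ contains points $x_k=\ox+t_kv+o(t_k^2)$ with $t_k\to0$ and $t_k\ne0$, then $\nabla^2f(\ox)(v,v)\ge0$. In particular, {\rm(c2)} holds if the feasible critical directions are dense in the critical cone.
\end{lemma}

\begin{proof}
For large $k$, Taylor's formula gives $0\le f(x_k)-f(\ox)=\frac12t_k^2\nabla^2f(\ox)(v,v)+o(t_k^2)$. The last assertion follows by the continuity of the quadratic form.
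\end{proof}

The next two lemmas are versions for cones of known facts on support points. The first is modeled on a result of Phelps~\cite{Phelps}, and the second is a form of the Bishop--Phelps theorem.

\begin{lemma}\label{lem:residual}
Let $T$ be a closed convex cone in a separable Banach space. Then the set $\{q\in T^+\mid K(q)=L\}$ contains a dense $G_\delta$ subset of $T^+$ for the norm topology.
\end{lemma}

\begin{proof}
Take a weak$^*$ dense sequence $\{p_n\}$ in $T^+\cap B_{X^*}$ and put $q_0=\sum_n2^{-n}p_n$. If $v\in K(q_0)$, then every element of $T^+$ vanishes at $v$. Thus $K(q_0)=L$. The sets
\[
U_k=\{q\in T^+\mid \dist(tq-q_0,T^+)<1/k\ \text{for some } t>0\}\qquad(k\in\N)
\]
are open in $T^+$. They are dense, because they contain $q+sq_0$ for all $q\in T^+$ and $s>0$. Let $q\in\bigcap_kU_k$ and $v\in K(q)$. For each $k$ there is $t>0$ with $-q_0(v)=(tq-q_0)(v)\ge-\|v\|/k$. Hence $q_0(v)=0$ and $v\in L$.
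\end{proof}

\begin{lemma}\label{lem:BP}
Let $T$ be a closed convex cone, $e\in T^+$, $u\in T$, and $\varepsilon>0$. There exist $q\in T^+$ and $v\in K(q)$ such that $\|q-e\|\le\varepsilon$ and $\|u-v\|\le e(u)/\varepsilon$.
\end{lemma}

\begin{proof}
By Ekeland's principle there is $v\in T$ which satisfies $e(v)+\varepsilon\|u-v\|\le e(u)$ and minimizes $e+\varepsilon\|\cdot-v\|$ on $T$. The sum rule of convex analysis gives $q\in X^*$ with $\|q-e\|\le\varepsilon$ such that $v$ minimizes $q$ on $T$. As $T$ is a cone, $q\in T^+$ and $q(v)=0$.
\end{proof}

The last lemma shows that the sufficient condition forces a growth estimate on the constraint set.

\begin{lemma}\label{lem:growth}
Let $\ox\in C$, let $q\in T^+$ satisfy $K(q)=L$, and let $E:X\to\R^m$ be a continuous linear map which is injective on $L$. Suppose that $\ox$ is a local minimum on $C$ of every function
\[
f(\ox+h)=q(h)+\beta|Eh|^2-\ell(h)^2\qquad(\beta\ge0,\ \ell\in X^*)
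\]
that satisfies {\rm(c3)}. Then there is $n\in\N$ such that
\begin{equation}\label{eq:growth}
\|h\|^2\le n\big(q(h)+|Eh|^2\big)\quad\text{for all } h\in(C-\ox)\cap B_X.
\end{equation}
\end{lemma}

\begin{proof}
Put $H=(C-\ox)\cap B_X$ and $d(h)=q(h)+|Eh|^2$. If $h\in H$ and $d(h)=0$, then $h\in L\cap\ker E=\{0\}$. Fix $\ell\in X^*$. Since $L$ is finite-dimensional and $E$ is injective on it, (c3) holds for large $\beta$. So there is $\rho\in(0,1]$ with $f(\ox+\rho h)\ge0$ for all $h\in H$. This yields
\[
\ell(h)^2\le\rho^{-1}q(h)+\beta|Eh|^2\le\max\{\rho^{-1},\beta\}\,d(h)\qquad(h\in H).
\]
The set $\{h/\sqrt{d(h)}\mid h\in H,\ h\ne0\}$ is therefore weakly bounded. By the uniform boundedness principle it is bounded, which gives~\eqref{eq:growth}.
\end{proof}

If $C=T$ is a pointed cone, $\ox=0$ and $E=0$, then \eqref{eq:growth} applied to unit vectors gives
\begin{equation}\label{eq:uniform}
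\|v\|\le n\,q(v)\quad\text{for all } v\in T.
\end{equation}

\section{Problems with quadratic objective functions}

We begin with the answer to Question~2 of~\cite{AnYen}. No compactness or closed range assumption on the Hessian is needed.

\begin{theorem}\label{thm:MC}
Let $X$ be a Banach space, let $f$ be a quadratic function, and let $\ox\in C$ be such that $T_C(\ox)$ is generalized polyhedral. If {\rm(c0)} and {\rm(c2)} hold, then $\ox$ is a local minimum of {\rm(P)}. Consequently, every generalized polyhedral convex set has the Majthay--Contesse property.
\end{theorem}

\begin{proof}
Put $q=\nabla f(\ox)$ and $M=\nabla^2f(\ox)$. We claim that there is $\kappa>0$ such that every $h\in C-\ox$ has a decomposition
\begin{equation}\label{eq:hoffman}
h=v+r,\qquad v\in K(q),\quad\|r\|\le\kappa\,q(h).
\end{equation}
By~\eqref{eq:generators}, $h=l+\sum_jt_ju_j$ with $l\in L$ and $t_j\ge0$. Let $r$ be the sum of the terms $t_ju_j$ with $q(u_j)>0$. Then~\eqref{eq:hoffman} holds whenever $\kappa\ge\|u_j\|/q(u_j)$ for these indices.

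By (c2) and~\eqref{eq:hoffman},
\[
M(h,h)=M(v,v)+M(r,2h-r)\ge-\kappa\|M\|\,(2+\kappa\|q\|)\,\|h\|\,q(h).
\]
Hence $f(\ox+h)-f(\ox)=q(h)+\frac12M(h,h)\ge(1-c\|h\|)\,q(h)$ with a constant $c$. The right-hand side is nonnegative for small $h$.

If $C$ is generalized polyhedral convex, then $T_C(\ox)=R_C(\ox)$ is generalized polyhedral. So (c0) and (c2) are sufficient by the above, and necessary by Lemma~\ref{lem:taylor}.
\end{proof}

Conditions (c0) and (c2) depend on $C$ only through its tangent cone. The next theorem shows that, among tangent cones with closed span, the hypothesis of Theorem~\ref{thm:MC} cannot be weakened at all.

\begin{theorem}\label{thm:converse}
Let $T$ be a closed convex cone in a Banach space $X$ such that $T-T$ is closed. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] $T$ is generalized polyhedral.
\item[\rm(ii)] $T$ has the Majthay--Contesse property.
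\item[\rm(iii)] Every function $f(x)=q(x)+\ell_1(x)\ell_2(x)$, with $q,\ell_1,\ell_2\in X^*$, that satisfies {\rm(c0)} and {\rm(c2)} at the origin has a local minimum on $T$ at the origin.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:MC} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. Assume (iii). By the Hahn--Banach theorem we may replace $X$ by $T-T$. Let $\pi:X\to X/L$ be the quotient map. It is open and $T=\pi^{-1}(\pi T)$, so $\pi T$ is a closed convex cone satisfying (iii). If $\pi T$ is polyhedral, then so is $T$. We may therefore assume that $T$ is pointed and $X=T-T\ne\{0\}$.

\smallskip
\emph{Step 1: there is $e\in X^*$ with $e(v)\ge\|v\|$ on $T$.} Suppose first that $K(q)\ne\{0\}$ for all $q\in T^+$. Choose inductively unit vectors $v_k\in K(q_1+\dots+q_{k-1})$ and unit functionals $q_k\in T^+$ with $a_k:=q_k(v_k)>0$. The latter choice is possible because $T$ is pointed. Note that $q_j(v_k)=0$ for $j<k$. Take numbers $\varepsilon_j>0$ such that $\sum_{j\ge k}\varepsilon_j<4^{-k}a_k^2/k$ for all $k$, and put
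\[
q=\sum_j\varepsilon_jq_j,\qquad\ell=\sum_j2^{-j}q_j.
\]
Every $q_j$ vanishes on $K(q)$, and hence so does $\ell$. Thus $q-\ell^2$ satisfies (c0) and (c2). However,
\[
q(v_k/k)<4^{-k}a_k^2/k^2\le\ell(v_k/k)^2\quad\text{for all } k,
\]
contrary to (iii). So $K(e)=\{0\}$ for some $e\in T^+$. By (iii), Lemma~\ref{lem:growth} applies to $e$ with $E=0$. In view of~\eqref{eq:uniform}, a multiple of $e$ has the required property.

\smallskip
\emph{Step 2: for every $q\in T^+$,}
\begin{equation}\label{eq:radial}
R_{T^+}(q)=\{\ell\in X^*\mid \ell\ge0\ \text{on } K(q)\}.
\end{equation}
The inclusion $\subset$ is clear. If $\ell\ge0$ on $K(q)$, then $x\mapsto q(x)+e(x)\ell(x)$ satisfies (c0) and (c2). By (iii) it is nonnegative on $T\cap\varepsilon B_X$ for some $\varepsilon>0$. This set contains all $v\in T$ with $e(v)=\varepsilon$, so $q(v)+\varepsilon\ell(v)\ge0$ for such $v$. By homogeneity $q+\varepsilon\ell\in T^+$, which proves~\eqref{eq:radial}.

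\smallskip
\emph{Step 3.} Consider the set
\[
B=\{p\in X^*\mid e+p\in T^+,\ e-p\in T^+\}.
\]
It is convex, symmetric and weak$^*$ closed, and it contains $B_{X^*}$ by Step~1. Since $X=T-T$, it is pointwise bounded, hence bounded. So $B$ is the dual unit ball of an equivalent norm on $X$. For $p\in B$, the cone
\begin{equation}\label{eq:radialB}
R_B(p)=R_{T^+}(e+p)\cap\big(-R_{T^+}(e-p)\big)
\end{equation}
is closed by~\eqref{eq:radial}.

Let $D$ be the intersection of $B$ with a two-dimensional linear subspace, and let $p$ be a boundary point of $D$ in that plane. The cone $R_D(p)$ is closed, so it contains its two boundary rays. Hence the boundary of $D$ near $p$ consists of two segments issuing from $p$. It follows that the extreme points of the compact set $D$ have no accumulation point, and $D$ is a polygon.

By (F1), $X$ is finite-dimensional and $B$ is a polytope. Taking $p=-e$ in~\eqref{eq:radialB} gives $R_B(-e)=T^+$, because $R_{T^+}(2e)=X^*$. Thus $T^+$ is finitely generated and $T$ is polyhedral.
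\end{proof}

\begin{remark}
Theorem~\ref{thm:converse} covers every closed convex cone in $\R^n$, every closed convex cone with nonempty interior, and the positive cone of every Banach lattice. It shows, for instance, that the Majthay--Contesse theorem fails on the three-dimensional second-order cone and on the positive cone of each infinite-dimensional Banach lattice. In finite dimensions, deducing polyhedrality from closedness properties such as~\eqref{eq:radial} goes back to Mirkil~\cite{Mirkil} and Klee~\cite{Klee}.
\end{remark}

The assumption that the span is closed cannot be omitted.

\begin{example}\label{ex:l1}
Let $X=\ell^2$ with unit vectors $e_n$, and let $C=\{x\mid\sum_n|x_n|\le1\}$. This set is bounded, closed and convex, and its affine hull is not closed. We show that it has the Majthay--Contesse property.

Let $\ox\in C$ and $q\in T^+$. If $q=0$, then (c2) is necessary by Lemma~\ref{lem:taylor}, and it is sufficient because~\eqref{eq:hoffman} holds with $r=0$. Let $q\ne0$. Then $q(\ox)=\min_Cq<0$ and $q(\pm e_n)\to0$. So there is $c>0$ such that each $u\in\{\pm e_n\mid n\in\N\}$ satisfies either $q(u-\ox)=0$ or $q(u-\ox)\ge c$. Every $x\in C$ is a countable convex combination of these vectors. Replacing those of the second kind by $\ox$, we get $x'\in C$ with
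\[
q(x'-\ox)=0,\qquad\|x-x'\|\le2c^{-1}q(x-\ox).
\]
This gives~\eqref{eq:hoffman}, and hence the sufficiency of (c0) and (c2). If $v=\lim_kt_k^{-1}(x_k-\ox)$ is critical, with $x_k\in C$ and $t_k>0$, then also $v=\lim_kt_k^{-1}(x_k'-\ox)$. So (c2) is necessary by Lemma~\ref{lem:taylor}.

Now let $T=\{(t,x)\in\R\times\ell^2\mid\sum_n|x_n|\le t\}$. Each element of $T$ is a series $\sum_u\lambda_uu$ in the vectors $u=(1,\pm e_n)$, with summable coefficients $\lambda_u\ge0$. For $q\in T^+\setminus\{0\}$ the numbers $q(1,\pm e_n)$ tend to $q(1,0)>0$, so the positive ones are bounded away from zero. The proof of Theorem~\ref{thm:MC} then gives~\eqref{eq:hoffman} at the origin. Thus $T$ satisfies statement (iii) of Theorem~\ref{thm:converse}. It is not generalized polyhedral, since it is pointed and infinite-dimensional.
\end{example}

\section{Problems with smooth objective functions}

We now ask less of the constraint set: only the coercivity condition (c3) has to be sufficient. In finite dimensions this is always the case. In infinite dimensions, together with the necessity of (c2), it restricts the tangent cones severely.

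\begin{proposition}\label{prop:sharp}
Let $X$ be a separable Banach space and let $C$ have the weak no-gap property. Let $\ox\in C$, and let $E:X\to\R^m$ be a continuous linear map which is injective on the lineality space of $T=T_C(\ox)$. Then there exist $e\in T^+$ and $b>0$ such that
\begin{equation}\label{eq:sharp}
\|u\|\le e(u)+b\,|Eu|\quad\text{for all } u\in T.
\end{equation}
\end{proposition}

\begin{proof}
Let $G_n$ be the set of all $q\in T^+$ satisfying~\eqref{eq:growth}. It is norm closed. By Lemmas~\ref{lem:residual} and~\ref{lem:growth}, the union of the sets $G_n$ contains a dense $G_\delta$ subset of the complete metric space $T^+$. Baire's theorem gives $n\in\N$, $e_0\in T^+$ and $\varepsilon>0$ such that
\[
\{q\in T^+\mid\|q-e_0\|\le\varepsilon\}\subset G_n.
\]

For $q\in G_n$ and $\ell\in B_{X^*}$, the function $f(\ox+h)=q(h)+|Eh|^2-\ell(h)^2/n$ has a local minimum on $C$ at $\ox$. It therefore satisfies (c2). Taking the supremum over $\ell$, we get
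\begin{equation}\label{eq:Kbound}
\|v\|\le\sqrt n\,|Ev|\quad\text{for all } q\in G_n,\ v\in K(q).
\end{equation}

Let $u\in T$. By Lemma~\ref{lem:BP} there are $q\in G_n$ and $v\in K(q)$ with $\|u-v\|\le e_0(u)/\varepsilon$. Then~\eqref{eq:Kbound} yields
\[
\|u\|\le\|u-v\|+\sqrt n\,|Ev|\le\varepsilon^{-1}\big(1+\sqrt n\,\|E\|\big)\,e_0(u)+\sqrt n\,|Eu|,
\]
which is an estimate of the form~\eqref{eq:sharp}.
\end{proof}

The following theorem is the central result of the paper. Its assumption (a) holds for bounded sets (take $E=0$), for cones with a bounded base, and for epigraphs of functions that dominate $c\|\cdot\|-c'$ with some $c>0$.

\begin{theorem}\label{thm:main}
Let $C$ be a closed convex set with closed affine hull in a separable reflexive Banach space $X$. Assume one of the following conditions:
\begin{itemize}
\item[\rm(a)] there are $a\ge0$ and a continuous linear map $E:X\to\R^m$ such that $\|x\|\le a+|Ex|$ for all $x\in C$;
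\item[\rm(b)] for some $\ox\in C$, the lineality space of $T_C(\ox)$ is finite-dimensional.
\end{itemize}
If $C$ has the weak no-gap property, then $C$ is finite-dimensional.
\end{theorem}

\begin{proof}
Under (b), choose a continuous linear map $E$ into some $\R^m$ which is injective on the lineality space. Estimate~\eqref{eq:sharp} for $u=x-\ox$ shows that (a) holds with the map $x\mapsto\sqrt2\,(e(x),bEx)$. So we assume (a). After a translation and a restriction to the affine hull, we may suppose that $0\in C$ and that $C$ spans $X$. The space $X^*$ is separable and reflexive.

\smallskip
\emph{Step 1: a family of solvable quadratic problems.} Let $\{\ell_n\}$ be dense in $B_{X^*}$, and put
\[
Q(x)=\sum_{n=1}^\infty2^{-n-2}\ell_n(x)^2,\qquad g(x)=Q(x)-|Ex|^2.
\]
The series converges uniformly on bounded sets, so $g$ is weakly continuous on bounded sets. We have $Q(x)\le\frac14\|x\|^2$, and (a) gives $|Ex|^2\ge\frac12\|x\|^2-a^2$ on $C$. Hence $g(x)\le a^2-\frac14\|x\|^2$ on $C$. By reflexivity, the maximum
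\begin{equation}\label{eq:phi}
\varphi(p)=\max\{p(x)+g(x)\mid x\in C\}
\end{equation}
is attained for \emph{every} $p\in X^*$. The function $\varphi$ is convex and $0\le\varphi(p)\le a^2+\|p\|^2$, so it is continuous.

\smallskip
\emph{Step 2: all maximizers lie in a countable union of norm compact sets.} Let $\ox$ be a maximizer in~\eqref{eq:phi}, and put $q=-p-\nabla g(\ox)$. Since $g$ is a quadratic form, for all $h\in C-\ox$ and $n\in\N$ we have
\[
q(h)+|Eh|^2\ge Q(h)\ge2^{-n-2}\ell_n(h)^2.
\]
Thus the finite-rank quadratic function $f(\ox+h)=q(h)+|Eh|^2-2^{-n-2}\ell_n(h)^2$ has a minimum on $C$ at $\ox$. It satisfies (c0) and (c2), so $2^{-n-2}\ell_n(v)^2\le|Ev|^2$ on the lineality space of $T_C(\ox)$. As $n$ is arbitrary, $E$ is injective on that space. Proposition~\ref{prop:sharp} gives $e\in X^*$ and $b>0$ with
\begin{equation}\label{eq:vertex}
\|x-\ox\|\le e(x-\ox)+b\,|E(x-\ox)|\quad\text{for all } x\in C.
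\end{equation}

Fix a dense sequence $\{p_j\}$ in $X^*$. For $j,k\in\N$ define the closed set
\[
A_{jk}=\big\{y\in C\cap kB_X\ \big|\ \|x-y\|\le p_j(x-y)+k\,|E(x-y)|\ \text{for all } x\in C\big\}.
\]
If $\|p_j-2e\|\le1$ and $k\ge\max\{2b,\|\ox\|\}$, then~\eqref{eq:vertex} shows that $\ox\in A_{jk}$. For $x,y\in A_{jk}$, adding the two defining inequalities gives $\|x-y\|\le k\,|E(x-y)|$. Since $E(A_{jk})$ is a bounded subset of $\R^m$, the set $A_{jk}$ is totally bounded, hence compact. Taking finite unions, we obtain nonempty compact sets $A_1\subset A_2\subset\dots\subset C$ whose union contains all maximizers in~\eqref{eq:phi}, for all $p$.

\smallskip
\emph{Step 3: a category argument.} Put
\[
\Phi(p)=\varphi(p)+\varphi(-p),\qquad
\Phi_i(p)=\max_{x,y\in A_i}\big[p(x-y)+g(x)+g(y)\big].
\]
Then $\Phi_i\le\Phi$, and by Step~2, for each $p$ there is $i$ with $\Phi_i(p)=\Phi(p)$. As $A_i$ is norm compact, $\Phi_i$ is weakly continuous on bounded sets.

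The convex set $C_1=C\cap B_X$ contains $0$, spans $X$, and is weakly compact. So $X$ is the union of the closed sets $n(C_1-C_1)$, $n\in\N$. By Baire's theorem, the symmetric convex set $C_1-C_1$ contains a ball $rB_X$ with $r>0$. Consequently,
\begin{equation}\label{eq:coercive}
\Phi(p)\ge r\|p\|-2\|E\|^2\quad\text{for all } p\in X^*.
\end{equation}

Fix $\alpha>\Phi(0)$. By~\eqref{eq:coercive}, the closed convex set $B=\{p\mid\Phi(p)\le\alpha\}$ is weakly compact. It is covered by the countably many weakly closed sets
\[
B_k=\{p\mid\Phi(p)\le\alpha-1/k\},\qquad F_i=\{p\in B\mid\Phi_i(p)=\alpha\}.
\]
By Baire's theorem for compact Hausdorff spaces, one of these sets contains a nonempty set of the form $U\cap B$, where $U$ is weakly open.

Take $p\in U\cap B$. For $t<1$ close to $1$ we have $tp\in U$ and $\Phi(tp)<\alpha$. Thus $U\cap B$ is contained in no $F_i$. If $X$ were infinite-dimensional, then $U$ would contain a line through $tp$. By~\eqref{eq:coercive} and continuity, $\Phi$ would take the value $\alpha$ on this line, and $U\cap B$ would be contained in no $B_k$ either. Hence $X$ is finite-dimensional.
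\end{proof}

\begin{remark}
For a bounded set the proof uses only the concave functions $f(\ox+h)=q(h)-\ell(h)^2$, and it uses sufficiency only when $K(q)=\{0\}$. So, on an infinite-dimensional bounded closed convex set with closed affine hull in a separable reflexive space, one such function either has a local minimum violating (c2), or has a stationary point with \emph{no nonzero critical direction} which is not a local minimum.
\end{remark}

For cones, reflexivity need not be assumed, because it follows from the sufficient condition. The link between bases of cones and reflexivity used below is known; see~\cite{CM}.

\begin{corollary}\label{cor:cones}
Let $T$ be a pointed closed convex cone in a separable Banach space such that $T-T$ is closed. If $T$ has the weak no-gap property, then $T$ is finite-dimensional.
\end{corollary}

\begin{proof}
We may assume that $X=T-T\ne\{0\}$. By Lemma~\ref{lem:growth}, every $q\in T^+$ with $K(q)=\{0\}$ satisfies~\eqref{eq:uniform} for some $n$. Lemma~\ref{lem:residual} provides such a functional $e$, so $D=\{v\in T\mid e(v)=1\}$ is bounded.

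Let $p\in X^*$ and $\alpha=\inf_Dp$. If this infimum were not attained, then $q=p-\alpha e$ would belong to $T^+$ and satisfy $K(q)=\{0\}$. By~\eqref{eq:uniform} we would have $\inf_Dq>0$, which is false. So $D$ is weakly compact by (F2), and so is $W=\conv(D\cup(-D))$. Since $X=\bigcup_nnW$, Baire's theorem shows that $W$ is a neighborhood of $0$. Thus $X$ is reflexive, and Theorem~\ref{thm:main}(b) applies at the origin.
\end{proof}

We turn to arbitrary convex bodies. In applications a constraint $x\in C$ usually comes with linear equations, so we ask that the optimality conditions be valid on all regular sections. For the necessary condition this leads to the following answer to Question~1 of~\cite{AnYen}.

\begin{theorem}\label{thm:Q1}
For a convex body $C$ in a Banach space, the following statements are equivalent.
\begin{itemize}
\item[\rm(i)] On every regular section of $C$, each local minimum of each $C^2$-smooth function satisfies {\rm(c0)}, {\rm(c1)} and {\rm(c2)}.
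\item[\rm(ii)] On every two-dimensional regular section of $C$, each local minimum of each finite-rank quadratic function satisfies {\rm(c2)}.
\item[\rm(iii)] For all $\ox\in C$ and $v\in T_C(\ox)$,
\begin{equation}\label{eq:flat}
0\in T_C^2(\ox,v)\cup T_C^2(\ox,-v).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
In each part we take $\ox=0$. Condition~\eqref{eq:flat} then means that $\dist(t_kv,C)=o(t_k^2)$ for some sequence $t_k\to0$ of nonzero real numbers. The implication (i)$\Rightarrow$(ii) is trivial.

(ii)$\Rightarrow$(iii). Suppose that $v\in T_C(0)$ violates~\eqref{eq:flat}. Then $\dist(tv,C)\ge ct^2$ for some $c>0$ and all small $|t|$. It follows that $v\ne0$, that $0\notin\intr C$, and that the line $\R v$ meets $C$ only at $0$. Fix $x_0\in\intr C$. Separating the line from $\intr C$, we find $q\in X^*$ with $q\ge0$ on $C$, $q(v)=0$ and $q(x_0)=1$. Let $V$ be the plane spanned by $v$ and $x_0$, and choose $\ell\in X^*$ with $\ell(x_0)=0$ and $\ell(v)^2=c/\|x_0\|$. For $x=tv+sx_0\in C$ near $0$ we have $s=q(x)\ge0$ and $ct^2\le\|x-tv\|=s\|x_0\|$. That is, $q(x)\ge\ell(x)^2$. So $0$ is a local minimum of $q-\ell^2$ on $C\cap V$. By~\eqref{eq:section}, $v$ is a critical direction, and (c2) fails because $\ell(v)\ne0$.

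(iii)$\Rightarrow$(i). Let $0$ be a local minimum on a regular section $C\cap V$, and let $v$ be a critical direction. Choose $x_0\in V$ and $r>0$ with $x_0+rB_X\subset C$. By~\eqref{eq:flat} there are nonzero $t_k\to0$, points $y_k\in C$, and numbers $0<s_k=o(t_k^2)$ such that $\|y_k-t_kv\|\le rs_k$. The points
\[
x_k=\frac{t_kv+s_kx_0}{1+s_k}
=\frac{1}{1+s_k}\,y_k+\frac{s_k}{1+s_k}\Big(x_0+\frac{t_kv-y_k}{s_k}\Big)
\]
belong to $C\cap V$ and satisfy $x_k=t_kv+o(t_k^2)$. Lemma~\ref{lem:taylor} gives (c2), while (c0) and (c1) always hold.
\end{proof}

Combining Theorems~\ref{thm:main} and~\ref{thm:Q1}, we obtain a complete characterization. Neither separability nor boundedness is assumed.

\begin{theorem}\label{thm:char}
For a convex body $C$ in a reflexive Banach space $X$, the following statements are equivalent.
\begin{itemize}
\item[\rm(i)] Every regular section of $C$ has the no-gap property for $C^2$-smooth functions.
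\item[\rm(ii)] Every regular section of $C$ has the weak no-gap property.
\item[\rm(iii)] For every $\ox\in C$, the normal cone $N_C(\ox)$ is finite-dimensional and \eqref{eq:flat} holds for all $v\in T_C(\ox)$.
\end{itemize}
\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is trivial.

(ii)$\Rightarrow$(iii). Condition~\eqref{eq:flat} follows from Theorem~\ref{thm:Q1}. Suppose that $N_C(\ox)$ is infinite-dimensional, and take $\ox=0$. The lineality space $L$ of $T_C(0)$ has infinite codimension. Fix $x_0\in\intr C$. A nonzero element of $T^+$ is positive at $x_0$, so $x_0\notin L$.

The closed subspace $L_1=L+\R x_0$ also has infinite codimension. Choose a separable closed subspace $X_1$ of $X$ in which $L_1\cap X_1$ has infinite codimension. By (F3), there is a closed subspace $Z_1\subset X_1$ such that $Z_1\cap L_1=\{0\}$ and $Z_1+(L_1\cap X_1)$ is dense in $X_1$. If $Z_1$ were finite-dimensional, this sum would be closed and equal to $X_1$, which is impossible. Hence $Z=Z_1+\R x_0$ is an infinite-dimensional separable reflexive space, and $Z\cap L=\{0\}$.

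The regular section $C\cap Z$ has affine hull $Z$, and its tangent cone at $0$ is pointed by~\eqref{eq:section}. By Theorem~\ref{thm:main}(b), it does not have the weak no-gap property. This contradicts (ii).

(iii)$\Rightarrow$(i). The necessity of (c2) follows from Theorem~\ref{thm:Q1}. Suppose that $f$ satisfies (c0) and (c3) at the point $0$ of a regular section $C\cap V$. Put $q=\nabla f(0)$, $M=\nabla^2f(0)$ and $T'=T_C(0)\cap V$. The subspace $L'=L\cap V$ is contained in $T'\cap\ker q$, and $V=L'\oplus F$ with $\dim F<\infty$.

Assume that there are $x_k\in C\cap V$ with $x_k\ne0$, $x_k\to0$ and $f(x_k)\le f(0)$. The unit vectors $u_k=x_k/\|x_k\|$ belong to $T'$, so $q(u_k)\ge0$. Taylor's formula gives
\[
q(u_k)\to0,\qquad\limsup_{k\to\infty}M(u_k,u_k)\le0.
\]
Write $u_k=l_k+w_k$ with $l_k\in L'$ and $w_k\in F\cap T'$. The sequence $\{w_k\}$ is bounded, so we may assume that $w_k\to w$. Then $w\in T'$ and $q(w)=0$. The vectors $l_k+w$ are critical directions, and $\|u_k-(l_k+w)\|\to0$. By (c3), $\liminf_kM(u_k,u_k)\ge\mu>0$, a contradiction. So $0$ is a strict local minimum.
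\end{proof}

\begin{remark}
The sections used to prove (ii)$\Rightarrow$(iii) may have infinite codimension. We do not know whether the weak no-gap property of a convex body itself forces its normal cones to be finite-dimensional; Theorem~\ref{thm:main} proves this in separable reflexive spaces under (a) or (b). We also do not know whether Theorem~\ref{thm:char} holds without reflexivity.
\end{remark}

Example~\ref{ex:l1} shows that the affine hull in Theorem~\ref{thm:main} must be closed. The remaining examples concern the other hypotheses and the conclusion of that theorem.

\begin{example}
The unit ball of $c_0$ is described near each of its points by finitely many of the inequalities $\pm x_n\le1$. By Theorem~\ref{thm:MC} it has the Majthay--Contesse property. So reflexivity cannot be dropped from Theorem~\ref{thm:main}. For the same reason, the unbounded convex body $\{x\in\ell^2\mid\sup_n|x_n|\le1\}$ has the Majthay--Contesse property and satisfies statement (iii) of Theorem~\ref{thm:char}. Thus the requirement that (a) or (b) hold cannot be dropped either.

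The conclusion of Theorem~\ref{thm:main} cannot be strengthened to polyhedrality. Let $C\subset\R^2$ be the convex hull of $(0,0)$, $(0,1)$ and the points $(k^{-1},k^{-4})$, $k\in\N$. This compact set has infinitely many extreme points. It is locally polyhedral except at the origin, where its tangent cone is $\R^2_+$ and~\eqref{eq:flat} holds. By Theorems~\ref{thm:MC} and~\ref{thm:Q1}, it has the Majthay--Contesse property.
\end{example}

\begin{example}
Each half of the weak no-gap property holds on some bounded convex body in $\ell^2$. On the unit ball, every tangent cone is a half-space or the whole space. So (c0) and (c2) are sufficient for quadratic functions by Theorem~\ref{thm:MC}.

For the other half, let $\theta_n$ be the piecewise linear interpolant of $t\mapsto t^2$ with nodes $2^{-n}\mathbb Z$. Then $t^2\le\theta_n(t)\le t^2+4^{-n-1}$. Hence $\Theta(x)=\sum_n\theta_n(x_n)$ is a continuous convex function on $\ell^2$ with $\Theta(0)=0$, and $C=\{x\mid\Theta(x)\le1\}$ is a bounded convex body.

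Let $\ox\in C$ and $q\in T^+$. We claim that the feasible critical directions are dense in $K(q)$. This is clear if $q=0$. Otherwise $\Theta(\ox)=1$ and $q=-\lambda\xi$ with $\lambda>0$ and $\xi\in\partial\Theta(\ox)$. For $v\in K(q)$ we have
\[
\sum_n\theta_n'(\ox_n;v_n)=\Theta'(\ox;v)\le0=\sum_n\xi_nv_n.
\]
Since $\theta_n'(\ox_n;v_n)\ge\xi_nv_n$, equality holds for every $n$. Truncate $v$ after $k$ coordinates. If $\xi_iv_i\ne0$ for some $i$, fix such an $i$ and multiply the $i$th coordinate by a factor tending to $1$, chosen so that the resulting vector $v^k$ satisfies $\xi(v^k)=0$. Then $v^k\to v$ and, for large $k$, one has $\Theta(\ox+tv^k)=1$ for all small $t>0$. This proves the claim.

By Lemma~\ref{lem:taylor}, (c2) is necessary on $C$ for all $C^2$-smooth functions. Theorem~\ref{thm:main} now shows that (c0) and (c3) are not sufficient on $C$.
\end{example}

\end{document}
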